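\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cx}{\mathcal{X}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\title{A short proof of Greedy optimality in an infinite server system with packing constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers of several types share servers, subject to monotone packing constraints, and leave after exponential service times. Let $X_k$ count the servers in configuration $k$. Stolyar proved that versions of a Greedy placement rule asymptotically minimize $\sum_k X_k^{1+\alpha}$, $\alpha>0$, in steady state. We give one short proof of all four forms of his theorem: closed or open system, exact or aggregate configurations.

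The proof uses no fluid sample paths. The stationary balance equation shows that, in the limit, no single customer can be moved to advantage. To pass from this to global optimality, we price each type at the cost of its cheapest available placement, and take each configuration apart, lowest price first. This shows that the prices are Lagrange multipliers.
\end{abstract}

\section{Introduction}

A data center must place each arriving virtual machine on a host at once, and would like to keep few hosts busy. If a host has $B_n$ units of resource $n$, and a type $i$ machine needs $b_{i,n}>0$ of them, then a host can carry $k_i$ machines of each type $i$ provided
\begin{equation}\label{eq-vector}
\sum_i k_i b_{i,n}\le B_n\quad\text{for all } n.
\end{equation}
Stolyar \cite{St13} modeled this by an infinite server system, in which \eqref{eq-vector} may be replaced by any monotone constraint. He approximated the number of busy servers by a convex objective, and showed that placing customers greedily with respect to it is asymptotically optimal. The result is not obvious, because a greedy step can only use a configuration that is present in the system, so the rule might get stuck at a non-optimal state.

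We give a simpler proof, under the same hypotheses. It has three ingredients.

(a) \emph{One induction gives global optimality} (Section~\ref{sec-opt}). As multipliers we take the minimal placement costs that Greedy itself computes, and we always remove the customer with the smallest multiplier. With this order of removal, missing configurations cause no trouble. This replaces the case analyses in Lemmas 6, 22 and 26 of \cite{St13}.

(b) \emph{One second moment handles the open system} (Section~\ref{sec-tokens}). It shows that the transitions which distinguish the open system from the closed one have negligible rate.

(c) \emph{The balance equation replaces the dynamics} (Sections~\ref{sec-proof} and~\ref{sec-agg}). We apply it to the objective and, for aggregate configurations, to one more function. Only finite-dimensional random vectors are passed to the limit. We need no process limits, no regular points and no uniform convergence of trajectories.

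\subsection{Previous work}

The model, the algorithms and the theorem are from \cite{St13}, whose statements we number as in the arXiv version. We use none of its lemmas, but we reuse several of its ideas: the objective is a Lyapunov function because a vacated server can always be refilled; multipliers can be verified by induction over configurations; tokens are dominated by an infinite server queue; and uniform choice within a class rarely picks a scarce configuration (Lemma 24 there). The multipliers in \cite{St13} are defined by cases, one of which is a minimal placement cost, and they differ between the exact and aggregate settings.

Later work on this model treats other algorithms: Greedy with sublinear safety stocks \cite{SZ13}, a randomized rule \cite{SZ15,St24}, and Best Fit \cite{GZS14}. We know of no other proof of the theorem of \cite{St13}.

Ordering the items of a bin so that placement costs telescope goes back to the analysis of the Sum-of-Squares algorithm \cite[Claim 2.2.1]{CJKOSW06}, where items never leave. The primal-dual view of such greedy rules is developed in \cite{GR20}. Working directly with the stationary equation is a standard method in queueing theory, see e.g.\ \cite{ES12,Mi14}. Paper \cite{HXW22} takes a steady-state approach to a related packing model, under a different policy.

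\section{Model and main results}\label{sec-model}

Customer types $i$ form a finite set $\ci$. The \emph{configuration} $k=\{k_i\}$ of a server lists how many customers of each type it holds. The allowed configurations form a finite set $\bar\ck\subset\mathbb{Z}_+^{\ci}$, which contains the unit vectors $e_i$ and is monotone: $0\le k'\le k\in\bar\ck$ implies $k'\in\bar\ck$. Let $\ck=\bar\ck\setminus\{0\}$, and let $X_k$, $k\in\ck$, be the number of servers in configuration $k$. Empty servers never run out. Service times are independent and exponential, with rate $\mu_i>0$ for type $i$.

Fix $\lambda_i>0$, put $\rho_i=\lambda_i/\mu_i$, and let $r\to\infty$ along a sequence. In the \emph{open} system, customers arrive in independent Poisson flows of rates $\lambda_i r$, are placed on arrival, and leave after service. The \emph{closed} system has $\rho_i r$ customers of type $i$ (an integer), and each is placed anew whenever it completes a service.

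To treat all versions together, we partition $\ck$ into \emph{classes} $q$. In the \emph{exact case} the classes are singletons. In the \emph{aggregate case} $\bar\ck$ is given by \eqref{eq-vector}, and two configurations share a class when they use the same amount of every resource. Write $q(k)$ for the class of $k$, and $x_q=\sum_{k\in q}x_k$. Fix $\alpha>0$, and for $x\in\R_+^{\ck}$ define
\[
F(x)=\sum_q\frac{x_q^{1+\alpha}}{1+\alpha},\qquad
W_k(x)=\frac{\partial F}{\partial x_k}=x_{q(k)}^{\alpha},\qquad W_0(x)=0 .
\]

An \emph{edge} is a pair $(k,i)$ with $k\in\ck$ and $k_i\ge1$. A placement along it turns a server in configuration $k-e_i$ into one in configuration $k$, and a departure along it does the reverse. Its \emph{cost} is
\[
\Delta_{ki}(x)=W_k(x)-W_{k-e_i}(x).
\]
The edge is \emph{available} at $x$ if $k=e_i$ or $W_{k-e_i}(x)>0$. The \emph{price} of type $i$ is
\[
\eta_i(x)=\min\{\Delta_{ki}(x):\ (k,i)\text{ is available at }x\}.
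\]
Prices may be negative.

\begin{definition}[Greedy-D discipline]
To place a type $i$ customer in state $X$, find an available edge $(k,i)$ of cost $\eta_i(X)$. Use an empty server if $k=e_i$, and otherwise a server of class $q(k-e_i)$. In the aggregate case this server is chosen uniformly within the class. When the placement follows a service completion, $X$ is the state with the served customer removed.
\end{definition}

The edge $(\ell,i)$ actually used has $\ell\in q(k)$, and its cost is also $\eta_i(X)$.

\begin{definition}[Greedy-DM discipline]
In the open system, each departure of a type $i$ customer is followed at once by the placement of a type $i$ \emph{token}, according to Greedy-D. Tokens count as customers in configurations and in $X$. An arriving customer takes the place of any one token of its type; if there is none, it is placed by Greedy-D. Each token expires, and is removed, at rate $\mu_0>0$.
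\end{definition}

The Markov state under Greedy-DM is $\{X_{(k,\hat k)}\}$, where $X_{(k,\hat k)}$ counts the servers in configuration $k$ whose actual customers form the vector $\hat k\le k$. In both disciplines, ties and other free choices are resolved by any fixed rule based on the current state.

The closed system is a finite Markov chain, and we take any of its stationary distributions. The open system has a unique one (Lemma~\ref{lem-tokens}). Let $x^r$ and $\{x^r_{(k,\hat k)}\}$ denote $X/r$ and $\{X_{(k,\hat k)}/r\}$ in steady state. Define the compact sets
\begin{gather*}
\cx=\Big\{x\in\R_+^{\ck}:\ \sum_k k_ix_k=\rho_i\ \ \forall i\Big\},\qquad
\cx^*=\operatorname*{arg\,min}_{x\in\cx}F(x),\\
\bar\cx=\Big\{\{x_{(k,\hat k)}\}\ge0:\ \sum_{(k,\hat k)}k_ix_{(k,\hat k)}=\sum_{(k,\hat k)}\hat k_ix_{(k,\hat k)}=\rho_i\ \ \forall i\Big\}.
\end{gather*}

\begin{thm}[Stolyar {\cite[Theorems 2, 12, 19 and 21]{St13}}]\label{th-main}
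In either the exact or the aggregate case, consider the closed system under Greedy-D or the open system under Greedy-DM. As $r\to\infty$,
\begin{equation}\label{eq-main}
d(x^r,\cx^*)\Rightarrow0 .
\end{equation}
In the open system, in addition,
\begin{equation}\label{eq-main2}
d(\{x^r_{(k,\hat k)}\},\bar\cx)\Rightarrow0 .
\end{equation}
\end{thm}

In the exact case $F$ is strictly convex, so $\cx^*$ is a single point $x^*$ and \eqref{eq-main} reads $x^r\Rightarrow x^*$. In the aggregate case the disciplines are those called Greedy-D-AC and Greedy-DM-AC in \cite{St13}.

\subsection{Basic notation and conventions}

We write $d$ for Euclidean distance, a dot for the scalar product, $\Rightarrow$ for convergence in distribution, and w.p.1 for ``with probability 1''.

For a Markov chain with transition rates $Q$ and stationary state $S$, \emph{balance for $f$} is the identity
\[
\E\sum_{s\ne S}Q(S,s)\,[f(s)-f(S)]=0 .
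\]
It follows from the equilibrium equations whenever $\E\,|f(S)|\sum_{s\ne S}Q(S,s)<\infty$. This will always be so: our rates and functions are polynomially bounded in the number of customers and tokens, which has finite moments of all orders.

\section{A sufficient condition for optimality}\label{sec-opt}

This section is deterministic. Condition (A) below says that no customer has a cheaper place to go. Condition (B) holds automatically in the exact case.

\begin{lem}\label{lem-opt}
Let $x\in\cx$. Suppose that every edge $(k,i)$ with $x_k>0$ satisfies
\begin{enumerate}
\item[\rm(A)] $\Delta_{ki}(x)\le\eta_i(x)$;
\item[\rm(B)] if $W_{k-e_i}(x)>0$, then $x_{k-e_i}>0$.
\end{enumerate}
Then $x\in\cx^*$.
\end{lem}

\begin{proof}
Dropping the argument $x$, we claim that for all $k\in\bar\ck$,
\begin{equation}\label{eq-kkt}
W_k\ge k\cdot\eta,\qquad\text{with equality if $k=0$ or $x_k>0$.}
\end{equation}
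We use induction on $\sum_ik_i$, the case $k=0$ being trivial. Given $k\ne0$, let $i$ have the \emph{lowest price among the types present in $k$}, and put $m=k-e_i$.

If $(k,i)$ is available, the definition of $\eta_i$ and the induction hypothesis give
\[
W_k\ \ge\ W_m+\eta_i\ \ge\ m\cdot\eta+\eta_i\ =\ k\cdot\eta .
\]
When $x_k>0$, the first inequality is an equality by (A). So is the second, because $m=0$ or, by (B), $x_m>0$.

If $(k,i)$ is not available, then $m\ne0$ and $m\cdot\eta\le W_m=0$. So some type present in $m$ has a non-positive price, and $\eta_i\le0$ by the choice of $i$. Hence $k\cdot\eta\le0\le W_k$. Moreover $x_k=0$, since otherwise (A) would give $0<W_k=\Delta_{ki}\le\eta_i\le0$. This proves \eqref{eq-kkt}.

For any $x'\in\cx$, convexity of $F$ and \eqref{eq-kkt} now give
\[
F(x')-F(x)\ \ge\ \sum_kW_k\,(x'_k-x_k)\ \ge\ \sum_k(k\cdot\eta)(x'_k-x_k)\ =\ \rho\cdot\eta-\rho\cdot\eta\ =\ 0.\qedhere
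\]
\end{proof}

\section{Open system. The number of tokens}\label{sec-tokens}

Let $Y_i$ and $T_i$ be the numbers of actual customers and of tokens of type $i$. In the closed system, $Y_i=\rho_ir$ and $T_i=0$.

\begin{lem}\label{lem-tokens}
The open system under Greedy-DM has a unique stationary distribution. Under it, $Y_i$ is Poisson with mean $\rho_ir$, all moments of $T_i$ are finite, and $\E T_i^2=O(r)$.
\end{lem}

\begin{proof}
The process $Y_i$ is an $M/M/\infty$ queue. A customer and the token it leaves behind stay, in total, for at most the sum of two independent exponential times, with rates $\mu_i$ and $\mu_0$. So the population $\sum_i(Y_i+T_i)$ is dominated by that of an $M/G/\infty$ queue, whose stationary law is Poisson. Hence the empty state, which can be reached from every state, is positive recurrent, and the stationary population has all moments.

Now $T_i$ goes up by one at rate $\mu_iY_i$ and, when positive, down by one at rate $\lambda_ir+\mu_0T_i$. Balance for $T_i(T_i+1)/2$ reads
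\[
\E[\mu_iY_i(T_i+1)]=\E[(\lambda_ir+\mu_0T_i)T_i].
\]
Since $\mu_iY_i$ has mean $\lambda_ir$ and variance $\mu_i\lambda_ir$, the Cauchy--Schwarz inequality gives
\[
\mu_0\,\E T_i^2=\lambda_ir+\E[(\mu_iY_i-\lambda_ir)T_i]\le\lambda_ir+\sqrt{\mu_i\lambda_ir\;\E T_i^2}.
\]
Therefore $\E T_i^2=O(r)$.
\end{proof}

Thus, in both systems,
\begin{equation}\label{eq-lln}
Y_i/r\Rightarrow\rho_i,\qquad \E T_i/r\to0 .
\end{equation}
In the open system, the vectors $\{x^r_{(k,\hat k)}\}$ are therefore tight, and all their limits in distribution lie in $\bar\cx$. This proves \eqref{eq-main2}.

\section{Proof of Theorem~\ref{th-main} for exact configurations}\label{sec-proof}

The two lemmas of this section hold for both systems, and in the aggregate case as well.

A \emph{move} $(k,\ell,i)$ is a departure of an actual customer along the edge $(k,i)$, followed by the placement of that customer, or of its token, along $(\ell,i)$. It changes $X$ by a fixed vector $J_{k\ell i}$, and
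\begin{equation}\label{eq-jump}
J_{k\ell i}\cdot\nabla F=\Delta_{\ell i}-\Delta_{ki}.
\end{equation}
Let $r\,v^r_{k\ell i}$ be the rate of this move in the stationary state. It is a function of that state, and so a random variable. Servers in configuration $k$ hold $k_iX_k$ customers and tokens of type $i$, of which at most $T_i$ are tokens. Hence
\begin{equation}\label{eq-prerates}
\mu_i(k_ix^r_k-T_i/r)\ \le\ \sum_\ell v^r_{k\ell i}\ \le\ \mu_ik_ix^r_k .
\end{equation}

By \eqref{eq-lln} and \eqref{eq-prerates}, the vectors $(x^r,v^r)$ are tight. Let $(x,v)$ be any subsequential limit in distribution. To prove \eqref{eq-main}, it suffices to show that $x\in\cx^*$ w.p.1. By Skorokhod's representation we may assume that $(x^r,v^r)\to(x,v)$ w.p.1 along the subsequence. Again by \eqref{eq-lln} and \eqref{eq-prerates}, w.p.1,
\begin{equation}\label{eq-rates}
x\in\cx,\qquad\sum_\ell v_{k\ell i}=\mu_ik_ix_k\quad\text{for every edge }(k,i).
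\end{equation}
In particular $x$, $v$ and the \emph{net flow} $u=\sum v_{k\ell i}J_{k\ell i}$ are bounded.

\begin{lem}\label{lem-balance}
For every continuously differentiable $g:\R_+^{\ck}\to\R$,
\[
\E[u\cdot\nabla g(x)]=0 .
\]
\end{lem}

\begin{proof}
Since $\cx$ is compact, we may assume that $g$ has compact support. A move then changes $g(x^r)$ by $r^{-1}J_{k\ell i}\cdot\nabla g(x^r)+o(1/r)$, uniformly in the state. The mean total rate of moves is $r\sum_i\lambda_i$.

The only other transitions that change $X$ are token expirations and arrivals that find no token. These have equal mean rates, by balance for the population $\sum_i(Y_i+T_i)$. The common value is $\mu_0\sum_i\E T_i=o(r)$, and each such transition changes $g(x^r)$ by $O(1/r)$.

Balance for $g(x^r)$ therefore gives $\E\sum v^r_{k\ell i}\,J_{k\ell i}\cdot\nabla g(x^r)\to0$. The sum is bounded uniformly in $r$, by \eqref{eq-prerates} and compactness of the support. The lemma follows by bounded convergence.
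\end{proof}

\begin{lem}\label{lem-A}
W.p.1, condition {\rm(A)} holds for every edge $(k,i)$ with $x_k>0$.
\end{lem}

\begin{proof}
Suppose $v_{k\ell i}>0$. Then, for large $r$, the move $(k,\ell,i)$ is possible from $x^r$. Let $z^r$ be the scaled state between its departure and its placement, so that $z^r\to x$. Costs are homogeneous in the state, so $(\ell,i)$ is a cheapest type $i$ edge available at $z^r$. The edge $(k,i)$ is available at $z^r$, thanks to the server just vacated. For large $r$, so is every edge available at $x$. As costs are continuous, we obtain
\begin{equation}\label{eq-greedy}
v_{k\ell i}>0\quad\text{implies}\quad\Delta_{\ell i}(x)\le\min\{\Delta_{ki}(x),\ \eta_i(x)\}.
\end{equation}

By \eqref{eq-jump}, Lemma~\ref{lem-balance} with $g=F$ says that
\[
\E\sum v_{k\ell i}\,[\Delta_{\ell i}(x)-\Delta_{ki}(x)]=0 .
\]
No term is positive, by \eqref{eq-greedy}, so w.p.1 all terms vanish. If $x_k>0$, then \eqref{eq-rates} provides an $\ell$ with $v_{k\ell i}>0$, and so $\Delta_{ki}(x)=\Delta_{\ell i}(x)\le\eta_i(x)$.
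\end{proof}

In the exact case (B) is automatic. Lemmas~\ref{lem-opt} and~\ref{lem-A} give $x\in\cx^*$ w.p.1, which proves Theorem~\ref{th-main} in that case.

\section{The case of aggregate configurations}\label{sec-agg}

It remains to check (B) for the same limit $(x,v)$. This is the only place where the uniform choice within a class is used.

\begin{lem}\label{lem-B}
W.p.1, condition {\rm(B)} holds for every edge $(k,i)$ with $x_k>0$.
\end{lem}

\begin{proof}
Fix an edge $(k,i)$ with $m=k-e_i\ne0$. Put $q=q(m)$, and let $H$ be the event $\{x_m=0<x_q\}$. We must show that $x_k=0$ w.p.1 on $H$.

On $H$, every move that takes a server out of configuration $m$, at either of its two steps, has limiting rate zero. For a departure from such a server this follows from \eqref{eq-rates}. A placement picks such a server with probability at most $z^r_m/z^r_q\to0$, where $z^r\to x$ is the intermediate state of the move. On the other hand, the departure in each move $(k,\ell,i)$ creates a server in configuration $m$. Hence
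\begin{equation}\label{eq-inflow}
u_m\ \ge\ \sum_\ell v_{k\ell i}\ =\ \mu_ik_ix_k\qquad\text{on }H .
\end{equation}

Lemma~\ref{lem-balance} with $g(x)=\epsilon\,x_q\,e^{-x_m/\epsilon}$ gives
\[
\E\big[(\epsilon u_q-x_qu_m)\,e^{-x_m/\epsilon}\big]=0 .
\]
Letting $\epsilon\downarrow0$, we get $\E[x_qu_m\mathbf{1}_H]=0$ by bounded convergence. With \eqref{eq-inflow}, this forces $x_k=0$ w.p.1 on $H$.
\end{proof}

Lemmas~\ref{lem-opt}, \ref{lem-A} and~\ref{lem-B} give $x\in\cx^*$ w.p.1. The proof of Theorem~\ref{th-main} is complete. \qed

\section{Some generalizations}

The same proof covers the following variants, all of which are mentioned in \cite{St13}.

\subsection{Weights and the integral form}

The terms of $F$ may be multiplied by positive constants $c_q$, with $W=\nabla F$ as before. No step changes.

The integral form of Greedy minimizes the actual increment of $F$, instead of $\Delta_{\ell i}$, over available edges. By the mean value theorem, $r$ times the increment of $F$ caused by a placement along $(\ell,i)$ in the scaled state $z^r$ tends to $\Delta_{\ell i}(x)$. So \eqref{eq-greedy} still holds, and the choice of edge enters the proof nowhere else.

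\subsection{Placement by sampling}

In the exact case, suppose that a move examines just one candidate server. The candidate is empty with a fixed probability in $(0,1)$, and is otherwise uniform among the non-empty servers. It is used if this is feasible and strictly cheaper than refilling the vacated server, which is refilled otherwise.

Then $v_{k\ell i}>0$ implies $\Delta_{\ell i}(x)\le\Delta_{ki}(x)$, and Lemma~\ref{lem-balance} with $g=F$ again forces equality w.p.1. Suppose $x_k>0$ and $\Delta_{ki}(x)>\eta_i(x)$. An edge $(\ell,i)$ attaining $\eta_i(x)$ is then sampled and accepted with probability bounded away from zero. So $v_{k\ell i}>0$ although the inequality is strict, a contradiction. Thus (A) holds, and the theorem follows.

\section{Discussion}

The inequality in \eqref{eq-kkt} uses neither (A) nor (B). The prices that Greedy computes therefore bound the optimality gap at every $x\in\cx$:
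\[
F(x)-\min_{\cx}F\ \le\ \sum_kx_k\,[W_k(x)-k\cdot\eta(x)].
\]

Tokens serve one purpose in the proof. They pair each departure with an immediate placement, which gives the comparison with $\Delta_{ki}$ in \eqref{eq-greedy}. Like \cite{St13}, we make no claim about the open system without tokens.

Our argument concerns only the steady state of the Markov model, which is the setting of the four theorems of \cite{St13}. It does not give the convergence of fluid trajectories, obtained there as an intermediate step. Nor do we treat the non-exponential extensions outlined in Section 8.2 of that paper.

\end{document}
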